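# Understanding Link Functions and Linear Datamodels via Group Swaps

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear datamodels predict the output of a trained model from its training subset. Their accuracy depends on the scale on which the output is measured: Saunshi, Gupta, Braverman and Arora (2022) gave an example in which group influences add up for the margin and fail to add up for the probability. This paper asks when *some* monotone rescaling, or *link function*, makes the output nearly linear. The answer is governed by the probability $\varepsilon$ that swapping one random group of training points for another helps in one context and does not help in another, or vice versa. Let $\tau$ be the largest effect of a single point on the distribution of the output. We prove the following, with constants independent of the number of points and no other assumption on the learner. (a) The best linear datamodel misranks between $\varepsilon/2$ and $O((\varepsilon+\tau)\log\frac1{\varepsilon+\tau})$ of all pairs of training sets. (b) The Gaussian quantile transform is the best link, up to a constant factor and a term that vanishes with $\tau$. (c) The linear dependence on $\tau$ in (a) is necessary.

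## 1 Introduction

Data attribution often rests on the hope that the effects of training points add up. Ilyas et al. (2022) found that a measurement $f(x)$ of a network trained on a random subset $x$ can be close to a linear function $\theta_0+\sum_i\theta_ix_i$, which they called a *datamodel*. Saunshi et al. (2022) identified the optimal coefficients and the residual error in terms of the Fourier expansion of $f$. They also showed how to estimate the residual without fitting the datamodel.

These results treat $f$ as given, although the analyst chooses its scale. Saunshi et al. show how much this choice matters. If the probability of the correct label is a steep sigmoid of the number of relevant training points, then group influences can be exponentially larger than sums of individual influences. The logit of the same probability is exactly linear. A large residual may therefore mean that training points really interact, or only that the wrong link was used.

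How can these cases be told apart without guessing the link? There is an obvious necessary condition. If $f$ is an increasing function of a linear form, then whether one group of points is better than another cannot depend on the rest of the training set. This condition is de Finetti's axiom for comparative probability. Kraft, Pratt and Seidenberg (1959) showed that it is *not* sufficient, even when it holds exactly and there are only five points.

We show that the condition is approximately sufficient whenever no single point has a large effect. It only needs to hold for most random swaps. Up to one logarithm and the single-point effect, its failure rate equals the ranking error of the best linear datamodel.

### 1.1 Conceptual framework (group swaps)

A training set is a vector $x\in\{0,1\}^N$, also viewed as a subset of $[N]$. Under the distribution $\mathcal B_p$, each point is included independently with probability $p$. Training randomness is averaged out, so the measurement is an arbitrary function $f:\{0,1\}^N\to\mathbb R$.

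Draw $x,y\sim\mathcal B_p$ independently. Write $x=Q\cup A^+$ and $y=Q\cup A^-$, where $Q=x\cap y$, $A^+=x\setminus y$ and $A^-=y\setminus x$. Then $f(x)-f(y)$ is the influence of swapping $A^-$ for $A^+$ in the *context* $Q$.

Now draw a fresh context $Q'$ from the conditional law of $Q$ given $A^\pm$. It contains each point outside $A^+\cup A^-$ independently with probability $p^2/(p^2+(1-p)^2)$. Put $x'=Q'\cup A^+$ and $y'=Q'\cup A^-$. We study three quantities:

$$
\begin{aligned}
\mathrm{Rev}(f)&=\Pr\big[(f(x)-f(y))\,(f(x')-f(y'))\le0\big],\\
\mathrm{Dis}(f)&=\min_{\theta\in\mathbb R^N}\mathrm{Dis}(f,\theta),\qquad \mathrm{Dis}(f,\theta)=\Pr\big[(f(x)-f(y))\,\langle\theta,x-y\rangle\le0\big],\\
\tau(f)&=\max_i\sup_t\big|\Pr[f>t\mid x_i=1]-\Pr[f>t\mid x_i=0]\big|.
\end{aligned}
$$

We call them the *reversal rate*, the *ranking error* and the *leakage*. Ties count as failures in the first two. The ranking error is a Kendall counterpart of the rank correlation used to score datamodels in practice (Park et al., 2023). The leakage is the best advantage in guessing one point's membership by thresholding the output. All three are unchanged by strictly increasing links.

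Our results are as follows.

1. The reversal rate determines the ranking error, up to a logarithm and the leakage (Theorem 3.1). This gives a test whose cost does not depend on $N$ (Section 3.2).
2. When the leakage is small, a link with small residual exists if and only if the reversal rate is small. The Gaussian quantile transform is nearly the best such link (Section 4.1).
3. The ranking error can be of order $\tau$ when the reversal rate is exponentially small (Section 4.2).

### 1.2 Other related work

The closest results are the additive representation theorems of Debreu (1960), Luce and Tukey (1964) and Gorman (1968), and the theorem of Savage (1954) on comparative probability. They assume exact independence of context, together with continuity, solvability or arbitrarily fine partitions. On finite sets, exact additivity is characterized by a family of cancellation conditions of unbounded length (Kraft et al., 1959; Scott, 1964). We know of no earlier dimension-free theorem that tolerates a constant fraction of violations of de Finetti's axiom.

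Kruskal (1965) and Breiman and Friedman (1985) search for a linearizing link by fitting it together with the additive model. Matulef et al. (2010) test whether one Boolean function is a halfspace. Our problem requires all level sets of $f$ to be close to halfspaces with a common normal. Kalai (2002) used harmonic analysis to study a different independence axiom for rankings, the one in Arrow's theorem.

Within data attribution, Karchmer et al. (2025) give interactive proofs that a datamodel has nearly optimal squared error. Vary et al. (2026) bound the statistical error of validating a given attribution. Gunn (2026) replaces additivity by a decay assumption on Taylor coefficients. None of these characterizes the existence of a link.

Several of our tools are borrowed. The bound on degree-one weight is that of Khot et al. (2007) and Matulef et al. (2010). Our $L^1$ Poincaré inequality is a relative of the edge-colored Talagrand inequality of Khot, Minzer and Safra (2018), and its proof adapts an argument of Ivanisvili, van Handel and Volberg (2020). Studying separability through mixed partial derivatives goes back at least to Leontief (1947).

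## 2 Harmonic analysis, ranks and group swaps

This section expresses the reversal rate as a constraint on the influences of the rank of $f$.

### 2.1 Preliminaries: harmonic analysis

Fix $p\in(0,1)$. Let $\sigma=\sqrt{p(1-p)}$, $\phi_i(x)=(x_i-p)/\sigma$ and $\phi=(\phi_1,\dots,\phi_N)$. Every function $h$ has an orthonormal expansion $h=\sum_S\hat h_S\prod_{i\in S}\phi_i$ (O'Donnell, 2014). Put

$$\partial_ih(x)=\sigma\big(h(x^{i\to1})-h(x^{i\to0})\big),\qquad \mathrm{Inf}_i(h)=\mathbb E[\partial_ih]/\sigma=\hat h_{\{i\}}/\sigma .$$

The least-squares datamodel of $h$ has coefficients $\mathrm{Inf}_i(h)$ and error $B_{\ge2}(h)=\sum_{|S|\ge2}\hat h_S^2$. We normalize this error by the variance and write $\mathrm{Res}(h)=B_{\ge2}(h)/\mathrm{Var}(h)$.

Let $\Phi$ and $\gamma$ be the standard Gaussian distribution function and density, and let $I(s)=\gamma(\Phi^{-1}(s))$. The norm $\|\cdot\|$ is Euclidean. The notation $\lesssim$, $O(\cdot)$ and $C$ hides constants that depend only on $p$. Throughout,

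$$\varepsilon=\mathrm{Rev}(f),\qquad \tau=\tau(f),\qquad \delta=\varepsilon+\tau,\qquad L=\log(e+1/\delta).$$

### 2.2 Ranks and level sets

The *rank* of $x$ is

$$U=\Pr_y[f(y)<f(x)]+\omega\Pr_y[f(y)=f(x)],$$

where $\omega$ is an independent uniform variable on $[0,1]$ that breaks ties. Thus $U$ is uniform on $[0,1]$. The *mid-rank* is $\bar U(x)=\mathbb E[U\mid x]$. We collect the degree-one coefficients of the level sets into a curve

$$b(s)=\mathbb E\big[\mathbf 1_{U>s}\,\phi(x)\big]\in\mathbb R^N,\qquad s\in[0,1].$$

**Proposition 2.1 (Level sets).** *The curve $b$ is piecewise linear, with $b'(s)=-\mathbb E[\phi\mid U=s]$ and $\|b(s)\|_\infty\le\tau$. For every unit vector $a$,*

$$\langle b(s),a\rangle\le I(s)+C\|a\|_\infty,\qquad \|b(s)\|^2\le I(s)^2+C\tau. \tag{1}$$

### 2.3 Group swaps and the gradient of the rank

Let $c(x,y)$ equal $1$, $\frac12$ or $0$ according as $f(x)$ is greater than, equal to or less than $f(y)$. Average out the context by setting $\tilde c(d)=\mathbb E[c(x,y)\mid x-y=d]$, and define

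$$u(x)=\mathbb E_y[\tilde c(x-y)],\qquad W(x)=-\mathbb E_y[\tilde c(x-y)\,\phi(y)].$$

**Proposition 2.2 (Gradient of the rank).** *We have $\mathbb E|u-U|\le2\varepsilon$ and $\mathbb E\|W-b(u)\|\lesssim\delta\sqrt L$. Moreover, for every $x$ and $i$,*

$$\partial_iu(x)=(1-p)\,W_i(x^{i\to1})+p\,W_i(x^{i\to0}). \tag{2}$$

The identity holds because a derivative of $\tilde c(x-y)$ can be moved from $x$ to $y$. Informally, the rank solves the system $\nabla u=b(u)$: its gradient at a training set depends only on the rank of that set. Both propositions are proved in Appendix A.1.

## 3 Reversals and the quality of linear datamodels

**Theorem 3.1 (Characterizing the best ranking error).** *For every $N$ and every $f:\{0,1\}^N\to\mathbb R$, the following hold.*

*(a) The ranking error satisfies*
$$\tfrac12\,\varepsilon\;\le\;\mathrm{Dis}(f)\;\le\;C\,(\varepsilon+\tau)\log\Big(e+\frac1{\varepsilon+\tau}\Big).$$

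*(b) There is a unit vector $\mathbf e$ with $\|\mathbf e\|_\infty\lesssim\delta$ and $\mathbb E|U-\Phi(\langle \mathbf e,\phi\rangle)|\lesssim\delta L$.*

*(c) The least-squares datamodel of the mid-rank, $\theta_i=\mathrm{Inf}_i(\bar U)$, satisfies $\mathrm{Dis}(f,\theta)\lesssim\delta L^{3/2}$.*

When $\tau\le\varepsilon$, the two sides of (a) match up to a logarithm for each individual $f$. Part (c) says that ordinary regression on ranks achieves almost the same upper bound.

### 3.1 Why should consistent signs force linearity?

The full proof is in Appendix A.2. We first sketch it as if the cube were Gaussian space and $\nabla u=b(u)$ held exactly.

*Proof sketch for Theorem 3.1(b).* By (1), the gradient of $\Phi^{-1}(u)$ has length $\|b(u)\|/I(u)\le1$. Since $u$ is uniform, $\Phi^{-1}(u)$ has variance $1$. Its Fourier coefficients $\hat h_S$ therefore satisfy

$$\sum_S|S|\,\hat h_S^2\le1=\sum_{S\ne\emptyset}\hat h_S^2,$$

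which leaves no weight above degree one.

This argument loses too much in the tails to give a nearly linear rate, so we use it only to get started. Three further steps follow. Symmetry of second derivatives shows that $b'$ is parallel to $b$, so $b$ has a fixed direction $\mathbf e$. An $L^1$ Poincaré inequality then shows that the central level sets are halfspaces with normal $\mathbf e$. Finally, (1) prevents $u$ from growing faster than $\Phi(\langle \mathbf e,\phi\rangle)$ in the direction $\mathbf e$, and this carries the conclusion into the tails. ∎

### 3.2 Estimating the best ranking error

The reversal rate can be sampled with four retrainings and two comparisons.

> **Algorithm 1: SwapTest$(f,n)$**
> 1. Draw $n$ independent quadruples $(x,y,x',y')$ as in Section 1.1.
> 2. Evaluate $f$ on all $4n$ training sets.
> 3. Return the fraction of quadruples with $(f(x)-f(y))(f(x')-f(y'))\le0$.

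**Corollary 3.2.** *Let $0<\varepsilon_0<\frac12$ and $\tau(f)\le\varepsilon_0$. With $n=O(1/\varepsilon_0)$, Algorithm 1 distinguishes $\mathrm{Dis}(f)\le\varepsilon_0$ from $\mathrm{Dis}(f)\ge C\varepsilon_0\log(1/\varepsilon_0)$ with probability at least $0.9$.*

*Proof.* By Theorem 3.1(a), the reversal rate is at most $2\varepsilon_0$ in the first case. It is at least $4\varepsilon_0$ in the second case if $C$ is large enough. Compare the output with $3\varepsilon_0$ and apply a Chernoff bound. ∎

Like the residual estimator of Saunshi et al., this test fits no datamodel. It also needs no bound on $f$ and no choice of link.

## 4 Understanding link functions and the limits of sign consistency

We now return from rankings to the squared error.

### 4.1 A nearly optimal link

The *normal score* of $f$ is $G(x)=\mathbb E[\Phi^{-1}(U)\mid x]$. This standard statistical transform is an increasing function of $f(x)$, and that function depends only on the one-dimensional distribution of $f$.

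**Theorem 4.1 (Existence and choice of a link).** *Let $f$ be nonconstant. Put $\tau_*=\tau\sqrt{\log(e+1/\tau)}$, with $\tau_*=0$ if $\tau=0$.*

*(a) The normal score satisfies $\mathrm{Res}(G)\lesssim\sqrt\delta\,L$.*

*(b) If $g$ is nondecreasing, $g\circ f$ is nonconstant and $r=\mathrm{Res}(g\circ f)$, then*
$$\mathrm{Rev}(f)\lesssim r^{1/3}+\tau_*,\qquad \mathrm{Res}(G)\lesssim r+\tau_*^2 .$$

The proof is in Appendix A.3. Along any sequence of functions with $\tau\to0$, the following are therefore equivalent:

- the reversal rate tends to zero;
- the ranking error tends to zero;
- some choice of links has residual tending to zero;
- the normal score has residual tending to zero.

**Margin versus probability.** In the sigmoid example of Saunshi et al., with any finite slope, $f$ is a strictly increasing function of a count over $M$ relevant points. The only reversals are ties, so $\delta\lesssim M^{-1/2}$. The margin works there because it inverts that particular sigmoid. The normal score has vanishing residual for every strictly increasing response to the count.

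### 4.2 The leakage term is necessary

Kraft, Pratt and Seidenberg (1959) constructed a strict total order $\prec$ on $\{0,1\}^5$ with two properties. Whether $a\prec a'$ depends only on $a-a'$. Yet no $\theta\in\mathbb R^5$ satisfies $\langle\theta,a\rangle<\langle\theta,a'\rangle$ for all $a\prec a'$.

**Example 1.** Let $N\ge11$. Order training sets first by size, then by applying $\prec$ to their first five coordinates, and then lexicographically. Let $f(x)$ be the position of $x$ in this order.

**Lemma 4.2.** *In Example 1, $\mathrm{Rev}(f)=(1-2\sigma^2)^N$ and $\tau(f)\lesssim N^{-1/2}$, while $\mathrm{Dis}(f)\gtrsim N^{-1/2}$.*

The proof is in Appendix A.3. Theorem 3.1(a) is thus optimal in both $\varepsilon$ and $\tau$, apart from the logarithm.

## 5 Conclusion

When individual points leak little, the signs of group swaps decide whether a measurement is linear on some scale, and the distribution of the measurement supplies that scale. The proofs use no property of the training algorithm.

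The guarantees concern random training sets and say nothing about adversarially chosen groups. They are also uninformative for test points that depend heavily on one memorized example, where $\tau$ is large. We have not optimized the constants, and we do not know whether the logarithm in Theorem 3.1(a) can be removed. Measuring reversal rates of trained networks would show how much of their observed nonlinearity is a matter of scale.

## A Omitted proofs

The upper bounds stated in terms of $\delta$ are trivial unless $\delta$ is below a constant depending on $p$, so we assume this when proving them. The symbol $o(1)$ denotes a quantity that tends to zero with $\delta$, uniformly in $N$ and $f$. We write $\Delta=\delta L$, and $Z$ denotes a standard Gaussian.

We use two standard facts about $\ell_a=\langle a,\phi\rangle$ for unit vectors $a$.

**Tails.** Hoeffding's inequality gives $\Pr[|\ell_a|>t]\le2e^{-2\sigma^2t^2}$. Splitting at $|\ell_a|=C\sqrt L$ shows that every random variable with $|Y|\lesssim1$ satisfies

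$$\mathbb E|Y\ell_a|\lesssim\sqrt L\,\mathbb E|Y|+\delta,\qquad\text{and hence}\qquad\|\mathbb E[Y\phi]\|\lesssim\sqrt L\,\mathbb E|Y|+\delta. \tag{3}$$

By (3) and Bessel's inequality, respectively,

$$\|b(s)-b(s')\|\lesssim\sqrt L\,|s-s'|+\delta,\qquad\|b(s)-b(s')\|^2\le|s-s'|. \tag{4}$$

**Normal approximation.** Let $X_i$ be independent and centered, with total variance $1$. The Kolmogorov and Wasserstein-1 distances from $\sum X_i$ to $Z$ are $O(\sum\mathbb E|X_i|^3)$ (the Berry–Esseen theorem; Esseen, 1958). The Wasserstein-2 distance is $O((\sum\mathbb EX_i^4)^{1/2})$ (Rio, 2009). For $\ell_a$, all three distances are therefore $O(\|a\|_\infty)$.

### A.1 Proofs for Section 2

**Proof of Proposition 2.1.** Since $U$ is uniform, $b(s)=\int_s^1\mathbb E[\phi\mid U=s']\,ds'$, and the integrand is piecewise constant. The function $x\mapsto\Pr[U>s\mid x]$ is a convex combination of two indicators of the form $\mathbf 1_{f>t}$. Hence $|b_i(s)|\le\sigma\tau\le\tau$.

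For $0<s<1$ and $t=\Phi^{-1}(s)$, normal approximation gives

$$\langle b(s),a\rangle\le t(1-s)+\mathbb E(\ell_a-t)_+\le t(1-s)+\mathbb E(Z-t)_++C\|a\|_\infty=I(s)+C\|a\|_\infty .$$

If $b(s)\neq0$, take $a=b(s)/\|b(s)\|$. This gives $\|b\|^2\le I\|b\|+C\tau\le\frac12(I^2+\|b\|^2)+C\tau$, as required. ∎

**Proof of Proposition 2.2.** Given $x-y$, the pairs $(x,y)$ and $(x',y')$ are independent and identically distributed. Therefore

$$\mathbb E|c(x,y)-\tilde c(x-y)|\le\mathbb E|c(x,y)-c(x',y')|\le\varepsilon .$$

Also $\bar U(x)=\mathbb E_yc(x,y)$ and $\mathbb E|U-\bar U|\le\Pr[f(x)=f(y)]\le\varepsilon$. Together these give $\mathbb E|u-U|\le2\varepsilon$.

Let $U_x,U_y$ be the ranks of $x,y$, with independent tie-breaking. Then

$$W(x)-b(u(x))=\mathbb E[Y\phi(y)\mid x],\qquad Y=1-\tilde c(x-y)-\mathbf 1_{U_y>u(x)}.$$

Unless $f(x)=f(y)$, we have $1-c(x,y)=\mathbf 1_{U_y>U_x}$ almost surely. Hence $\mathbb E|Y|\le\varepsilon+\varepsilon+\mathbb E|u-U|\le4\varepsilon$. Applying (3) conditionally on $x$ bounds $\mathbb E\|W-b(u)\|$.

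For (2), fix $x_{-i}$. For $k\in\{-1,0,1\}$, let $a_k$ be the average over $y_{-i}$ of $\tilde c(d)$, where $d_i=k$ and $d_{-i}=x_{-i}-y_{-i}$. Then

$$
\begin{aligned}
u(x^{i\to1})&=pa_0+(1-p)a_1,& W_i(x^{i\to1})&=\sigma(a_1-a_0),\\
u(x^{i\to0})&=pa_{-1}+(1-p)a_0,& W_i(x^{i\to0})&=\sigma(a_0-a_{-1}).
\end{aligned}
$$

Subtracting the expressions on the left proves (2). ∎

### A.2 Proofs for Section 3

#### Gradient fields

Let $\mathbb E_i$ denote averaging over $x_i$. Call $V:\{0,1\}^N\to\mathbb R^N$ a *gradient field* of $h$ if $\mathbb E_iV_i=\partial_ih$ for all $i$. This definition lets us charge an error on an edge of the cube to whichever endpoint caused it.

**Lemma A.1.** *Let $V$ be a gradient field of $h$.*

*(i) $\mathbb E[h\phi]=\mathbb EV$, and the matrix $\mathbb E[V\phi^\top]$ is symmetric.*

*(ii) $\mathrm{Var}(h)+B_{\ge2}(h)\le\mathbb E\|\partial h\|^2\le\mathbb E\|V\|^2$.*

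*(iii) $\mathbb E|h-\mathbb Eh|\le2\,\mathbb E\|V\|$.*

*(iv) If $\varrho$ is 1-Lipschitz, then $\varrho(h)$ has a gradient field $(k_iV_i)_i$ with $|k_i|\le1$. If also $\varrho'$ is $K$-Lipschitz, then $|k_i-\varrho'(h)|\lesssim K|\partial_ih|$.*

*(v) Suppose $|h|,\|V\|\lesssim1$. Let $\ell=\langle \mathbf e,\phi\rangle$, where $\|\mathbf e\|=1$ and $\|\mathbf e\|_\infty\lesssim\delta$. Let $\alpha$ be a fixed function with $\alpha$ and $\alpha'$ bounded and Lipschitz. Then $\alpha(\ell)h$ has a gradient field $V'$ with $\mathbb E\|V'-\alpha(\ell)V-\alpha'(\ell)h\,\mathbf e\|\lesssim\delta$. Consequently*

$$\mathbb E[\ell\,\alpha(\ell)h]=\mathbb E[\alpha'(\ell)h]+\mathbb E[\alpha(\ell)\langle \mathbf e,V\rangle]+O(\delta). \tag{5}$$

*Proof.* (i) We have $\mathbb EV_i=\hat h_{\{i\}}$. For $i\ne j$, we have $\mathbb E[V_i\phi_j]=\mathbb E[\phi_j\partial_ih]=\hat h_{\{i,j\}}$.

(ii) Use $\mathbb E\|\partial h\|^2=\sum_S|S|\hat h_S^2$ and Jensen's inequality.

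(iii) Let $\pi$ be the Bernoulli($p$) law and $P(a,a')=\rho\mathbf 1_{a=a'}+(1-\rho)\pi(a')$. Obtain $z$ by applying the kernel $P$ to each coordinate of $x$, and write $T_\rho h(x)=\mathbb E[h(z)\mid x]$. By reversibility,

$$w_i:=\frac{\pi(z_i)}{P(x_i,z_i)}=\frac{\pi(x_i)}{P(z_i,x_i)}\le\frac1{1-\rho}.$$

The Fourier expansion and the first expression for $w_i$ give

$$\frac{d}{d\rho}T_\rho h(x)=\sum_i\phi_i(x)\,T_\rho\partial_ih(x)=\mathbb E\Big[\sum_i\phi_i(x)w_iV_i(z)\,\Big|\,x\Big].$$

Given $z$, the variables $\phi_i(x)w_i$ are independent. The second expression for $w_i$ shows that they have mean zero and variance at most $1/(1-\rho)$. So the derivative has $L^1$ norm at most $(1-\rho)^{-1/2}\,\mathbb E\|V\|$. Integrate over $\rho\in[0,1]$.

(iv) Let $k_i$ be the divided difference of $\varrho$ between $h(x^{i\to0})$ and $h(x^{i\to1})$. If these values coincide, use the derivative, or $0$ if it does not exist. Then $k_i$ does not depend on $x_i$, and $\partial_i\varrho(h)=k_i\partial_ih$.

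(v) The discrete product rule gives the gradient field

$$V_i'=\alpha(\ell(x^{i\to0}))\,V_i+h(x^{i\to1})\,\partial_i[\alpha(\ell)].$$

Here $\alpha(\ell(x^{i\to0}))=\alpha(\ell)+O(\delta)$, $h(x^{i\to1})=h+O(|\partial_ih|)$ and $\partial_i[\alpha(\ell)]=\mathbf e_i(\alpha'(\ell)+O(\delta))$. The error therefore has norm $O(\delta)(1+\|V\|+\|\partial h\|)$, whose mean is $O(\delta)$ by (ii). Equation (5) follows from (i). ∎

The next lemma is the precise form of $\nabla u=b(u)$.

**Lemma A.2 (Chain rule).** *There is a function $\eta(x)$, with $\delta\sqrt L\le\eta\lesssim1$ and $\mathbb E\eta\lesssim\delta\sqrt L$, for which the following holds.*

*Let $\ell=\langle \mathbf e,\phi\rangle$, where $\|\mathbf e\|\le1$ and $\|\mathbf e\|_\infty\lesssim\delta$. Let $\Theta(s,t)$ be either a $C^1$ function, or $\int_0^sw$ for a piecewise continuous $w$, in which case $\nabla\Theta=(w,0)$. Suppose $\|\nabla\Theta\|\le\Lambda$. Then $\Theta(u,\ell)$ has a gradient field $V$ with*

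$$\big\|V-\Theta_s(u,\ell)\,b(u)-\Theta_t(u,\ell)\,\mathbf e\big\|\lesssim\Lambda\eta+\Omega\quad\text{at every }x,$$

*where $\Omega(x)$ is the oscillation of $\nabla\Theta$ within distance $C\delta$ of $(u(x),\ell(x))$.*

*Proof.* Let $\bar b(s)=b(\delta\lfloor s/\delta\rfloor)$, so that $\|\bar b-b\|\lesssim\delta\sqrt L$ by (4). Put

$$\xi=W-\bar b(u),\qquad \eta=\|\xi\|+\delta\sqrt L.$$

The bounds on $\eta$ follow from Bessel's inequality and Proposition 2.2.

Write $h=\Theta(u,\ell)$ and $A=\Theta_s\bar b(u)+\Theta_t\mathbf e$. Fix an edge in direction $i$, and let $\xi^*$ be the larger value of $|\xi_i|$ at its endpoints. Then $\xi^*\lesssim\mathbb E_i|\xi_i|$, and (2) gives $|\partial_iu|\le\delta+\xi^*$.

*Case $\xi^*>\delta$.* Both $|\partial_ih|$ and $|A_i|$ are $O(\Lambda\xi^*)$ at both endpoints.

*Case $\xi^*\le\delta$.* The pair $(u,\ell)$ moves by at most $C\delta$ along the edge. Let $M_i(x)$ be the sum of $|b_i(s)-\bar b_i(u(x))|$ over the multiples $s\in[0,1]$ of $\delta$ that lie within $(C+1)\delta$ of $u(x)$. There are $O(1)$ such points, and they do not depend on $i$. So (4) gives $\|M(x)\|\lesssim\delta\sqrt L$. By (2), at either endpoint,

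$$|\partial_iu-\bar b_i(u)|\le\xi^*+M_i.$$

Moreover, $\partial_ih$ is the inner product of $(\partial_iu,\mathbf e_i)$ with the average of $\nabla\Theta$ on the segment joining the two values of $(u,\ell)$. Hence, at either endpoint,

$$|\partial_ih-A_i|\lesssim\Lambda(\xi^*+M_i)+\Omega\,(|\bar b_i(u)|+|\mathbf e_i|).$$

In both cases $|\partial_ih-\mathbb E_iA_i|\le\mathbb E_iY_i$, where

$$Y_i=C\Lambda(|\xi_i|+M_i)+C\,\Omega\,(|\bar b_i(u)|+|\mathbf e_i|).$$

Set $V_i=A_i+Y_i\,(\partial_ih-\mathbb E_iA_i)/\mathbb E_iY_i$, with $0/0=0$. This is a gradient field of $h$, and $\|V-A\|\le\|Y\|\lesssim\Lambda\eta+\Omega$. Replacing $\bar b$ by $b$ costs another $O(\Lambda\eta)$. ∎

#### Proof of Theorem 3.1(b)

**Step 1: a first approximation.** Let $\mathbf e_0=\mathbb E[\Phi^{-1}(U)\phi]$, so that $\|\mathbf e_0\|\le1$. We claim that

$$\mathbb E\big(\Phi^{-1}(U)-\langle \mathbf e_0,\phi\rangle\big)^2=o(1),\qquad\sup_s\|b(s)-I(s)\mathbf e_0\|=o(1). \tag{6}$$

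Fix $K$, and let $\psi_K$ be $\Phi^{-1}$ clipped to $[-K,K]$. Its derivative $w$ equals $1/I$ on $[\Phi(-K),\Phi(K)]$ and zero elsewhere. Apply Lemma A.2 to $\psi_K(u)$, with $\mathbf e=0$.

The error terms are bounded. They tend to zero in probability, because $\mathbb E|u-U|=o(1)$, $U$ is uniform and $w$ has only two discontinuities. By (1), $\|w(u)b(u)\|\le1+o(1)$. Lemma A.1(ii) now gives

$$B_{\ge2}(\psi_K(u))\le1-\mathrm{Var}(\psi_K(U))+o(1).$$

For fixed $K$, we have $\psi_K(u)-\psi_K(U)\to0$ in $L^2$. As $K\to\infty$, we have $\psi_K(U)\to\Phi^{-1}(U)$ in $L^2$. So $\Phi^{-1}(U)$ is within $o(1)$ of the affine functions of $x$. Its projection onto them is $\langle \mathbf e_0,\phi\rangle$, which proves the first claim.

It follows that $\|\mathbf e_0\|=1-o(1)$ and that $\langle b(s),\mathbf e_0\rangle=I(s)+o(1)$ uniformly in $s$. Together with (1), this proves the second claim.

**Step 2: the direction of $b$ is nearly constant.** Let $J=[\Phi(-9),\Phi(9)]$ and $\lambda_0(s)=\langle b(s),\mathbf e_0\rangle$. By (6), $\lambda_0\gtrsim1$ on $J$. Put $q=b/\lambda_0$ on $J$.

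For $s_0<s_1$ in $J$, apply Lemma A.2 with $w=\mathbf 1_{[s_0,s_1]}/\lambda_0^2$. Let $V$ be the resulting field and $Y=V-w(U)b(U)$. Then $\|Y\|\lesssim1$, and by (4),

$$\|Y\|\lesssim\eta+\sqrt L\,|u-U|+\sum_{j=0,1}\mathbf 1\big\{|s_j-u|\le C\delta+|u-U|\big\}.$$

So the average of $\mathbb E\|Y\|$ over $s_0<s_1$ in $J$ is $O(\delta\sqrt L)$.

The symmetry in Lemma A.1(i) gives $\mathbb E\big[V\langle \mathbf e_0,\phi\rangle-\langle V,\mathbf e_0\rangle\phi\big]=0$. Substitute $w(U)b(U)$ for $V$ in this expression. Since $\mathbb E[\phi\mid U=s]=-b'(s)$, the result is

$$\int_{s_0}^{s_1}\frac{\lambda_0b'-\lambda_0'b}{\lambda_0^2}\,ds=q(s_1)-q(s_0).$$

By (3), the substitution changes the expression by a vector of norm $O(\sqrt L\,\mathbb E\|Y\|+\delta)$. Hence $\iint_{J^2}\|q(s_1)-q(s_0)\|\,ds_0\,ds_1\lesssim\Delta$.

Let $\bar q$ be the average of $q$ over $J$, and define

$$\mathbf e=\bar q/\|\bar q\|,\qquad\lambda=\|\bar q\|\,\lambda_0,\qquad\ell=\langle \mathbf e,\phi\rangle .$$

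By (6), $\mathbf e=\mathbf e_0+o(1)$ and $\lambda=I+o(1)$. By Proposition 2.1, $\|\mathbf e\|_\infty\lesssim\delta$. We have shown that

$$\int_J\|b(s)-\lambda(s)\mathbf e\|\,ds\lesssim\Delta. \tag{7}$$

**Step 3: the central level sets are nearly halfspaces.** Fix a Lipschitz function $\zeta:[0,1]\to[0,1]$ that equals $1$ on $J'=[\Phi(-8),\Phi(8)]$ and vanishes outside $J$. Define $\psi$ by $\psi(\frac12)=0$, with $\psi'=\zeta/\lambda$ on $J$ and $\psi'=0$ elsewhere. Then $\psi$ is nondecreasing and $O(1)$-Lipschitz, and $\psi=\Phi^{-1}+o(1)$ on $J'$. Put $v=\psi(u)$.

Let $\Xi$ be any fixed smooth function of two variables with bounded first and second derivatives. Apply Lemma A.2 to $\Xi(\psi(s),t)$. By (4), we have $\Omega\lesssim\delta\sqrt L$. By (4), (7) and $\mathbb E|u-U|\le2\varepsilon$, we have $\mathbb E[\zeta(u)\|b(u)-\lambda(u)\mathbf e\|]\lesssim\Delta$. So $\Xi(v,\ell)$ has a gradient field with $\|V\|\lesssim1$ and

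$$\mathbb E\big\|V-\big(\zeta(u)\,\Xi_1(v,\ell)+\Xi_2(v,\ell)\big)\mathbf e\big\|\lesssim\Delta, \tag{8}$$

where the subscripts denote partial derivatives.

*Inside a slab.* Fix a smooth, odd, nondecreasing $\varrho_0$ that is the identity on $[-1,1]$ and constant on $[2,\infty)$. Let $h=\varrho_0(v-\ell)$, with the field $V$ from (8). The main term in (8) is $(\zeta(u)-1)\varrho_0'(v-\ell)\mathbf e$. It vanishes when $|\ell|\le5$, because $\zeta(u)<1$ forces $|v|>7$. Thus

$$\mathbb E\big[\|V\|\,\mathbf 1_{|\ell|\le5}\big]\lesssim\Delta .$$

Fix a smooth even $\alpha$ that equals $1$ on $[-4,4]$, vanishes outside $[-5,5]$ and is nonincreasing on $[0,\infty)$. Put

$$t_0=\frac{\mathbb E[\alpha(\ell)h]}{\mathbb E\,\alpha(\ell)},\qquad X=\mathbb E\big[\alpha(\ell)|h-t_0|\big].$$

By (6), $(v-\ell)\mathbf 1_{|\ell|\le5}\to0$ in probability, so $t_0=o(1)$. Parts (iii) and (v) of Lemma A.1, applied to the centered function $\alpha(\ell)(h-t_0)$, give

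$$X\le2\,\mathbb E\big[|\alpha'(\ell)|\,|h-t_0|\big]+O(\Delta).$$

To bound the right side, define

$$\kappa=\frac{\int|\alpha'|\gamma}{\int\alpha\gamma}<\frac14,\qquad\beta(t)=\frac1{\gamma(t)}\int_{-\infty}^t(|\alpha'|-\kappa\alpha)\,\gamma .$$

The function $\beta$ is supported in $[-5,5]$, has a Lipschitz derivative and satisfies $\beta'-t\beta=|\alpha'|-\kappa\alpha$. By Lemma A.1(iv), $|h-t_0|$ has a gradient field of norm at most $\|V\|$. So (5), applied to $\beta$ and $|h-t_0|$, gives

$$\mathbb E\big[|\alpha'(\ell)|\,|h-t_0|\big]=\kappa X+O(\Delta).$$

Therefore $X\lesssim\Delta$, and

$$\mathbb E\big[\min(|v-\ell-t_0|,1)\,\mathbf 1_{|\ell|\le4}\big]\lesssim\Delta. \tag{9}$$

*Outside the slab.* Let $\chi$ increase smoothly from $0$ to $1$ on $[3.5,4]$, and let $\nu$ decrease smoothly from $1$ to $0$ on $[2,3]$. Both are constant on either side of these intervals. Apply (8) and Lemma A.1(i) to $\nu(v)\chi(\ell)$. Since $\nu'\le0$,

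$$4\Pr[\ell\ge4,\ v\le2]\le\mathbb E[\ell\,\nu(v)\chi(\ell)]\le\mathbb E[\nu(v)\chi'(\ell)]+O(\Delta)\lesssim\Delta .$$

The last step uses (9), as $\nu(v)\chi'(\ell)\ne0$ implies $v\le3$ and $3.5\le\ell\le4$. Reversing signs gives $\Pr[\ell\le-4,\ v\ge-2]\lesssim\Delta$.

*Level sets.* Let $[\,\cdot\,]$ denote clipping to $[-2,2]$. The last two bounds, (9) and $\mathbb E|v-\psi(U)|\lesssim\delta$ give

$$\int_{-2}^2\Pr\big[\mathbf 1_{\psi(U)>t}\ne\mathbf 1_{\ell+t_0>t}\big]\,dt=\mathbb E\big|[\psi(U)]-[\ell+t_0]\big|\lesssim\Delta .$$

Substitute $t=\psi(s)$ for $s\in J_0=[\Phi(-1),\Phi(1)]$, where $\psi'\gtrsim1$. On average over $J_0$, the events $\{U>s\}$ and $\{\ell+t_0>\psi(s)\}$ then differ with probability $O(\Delta)$.

The events $\{\ell+t_0>\psi(s)\}$ and $\{\Phi(\ell)>s\}$ are nested, and normal approximation gives

$$\Pr[\Phi(\ell)>s]=\Pr[U>s]+O(\delta). \tag{10}$$

So replacing the first event by the second at most doubles the disagreement with $\{U>s\}$, up to $O(\delta)$. Writing $m(s)=\Pr[\mathbf 1_{U>s}\ne\mathbf 1_{\Phi(\ell)>s}]$, we obtain

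$$\int_{J_0}m(s)\,ds\lesssim\Delta. \tag{11}$$

**Step 4: the tails.** Our goal is to bound $D=\mathbb E|U-\Phi(\ell)|=\int_0^1m$. By (10), $m(s)\le2\Pr[\Phi(\ell)\le s<U]+O(\delta)$. Hence

$$\int_{1/2}^1m\le2\,\mathbb EH+O(\delta),\qquad H=\big(U-\max(\Phi(\ell),\tfrac12)\big)_+ .$$

By (11), there is $s_1\in[\Phi(\frac12),\Phi(1)]$ with $m(s_1)\lesssim\Delta$. Therefore

$$\mathbb E[H\,\mathbf 1_{\ell\le1/2}]\le\int_{1/2}^{s_1}m+m(s_1)\lesssim\Delta. \tag{12}$$

For the remaining part, let $R=u-\Phi(\ell)$. By Lemma A.2, $R$ has a gradient field $V$ with $\|V-b(u)+\gamma(\ell)\mathbf e\|\lesssim\eta$. We first show that

$$\mathbb E\|V\|^2\lesssim\sqrt L\,(D+\delta). \tag{13}$$

Indeed,

$$\|V\|^2\lesssim\eta^2+\|b(u)-b(U)\|^2+|I(U)-I(\Phi(\ell))|^2+\|b(U)-I(U)\mathbf e\|^2 .$$

The first two terms have mean $O(\delta\sqrt L)$, by Lemma A.2 and (4). The third has mean at most $D$, since $\int_0^1I'^2=1$. For the fourth, (1) and $I\le\frac12$ give

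$$\|b-I\mathbf e\|^2\le2I\,(I-\langle b,\mathbf e\rangle)+O(\delta)\le I-\langle b,\mathbf e\rangle+O(\delta).$$

Normal approximation and (3) then give

$$\int_0^1(I-\langle b,\mathbf e\rangle)=\mathbb E[Z\Phi(Z)]-\mathbb E[\ell U]=\mathbb E[\ell(\Phi(\ell)-U)]+O(\delta)\lesssim\sqrt L\,D+\delta .$$

This proves (13).

Define $\varrho$ by $\varrho(0)=0$ and $\varrho'(r)=\min(1,r_+/\Delta)$. Then $\varrho\ge0$ and $r_+-\Delta\le\varrho(r)\le r_+$. Let $V^\varrho$ be the gradient field of $\varrho(R)$ from Lemma A.1(iv). By Cauchy–Schwarz, Lemma A.1(ii) and (13),

$$\mathbb E\big|\langle \mathbf e,V^\varrho\rangle-\varrho'(R)\langle \mathbf e,V\rangle\big|\lesssim\frac\delta\Delta\,\mathbb E\big[\|\partial R\|\,\|V\|\big]\le\frac1L\,\mathbb E\|V\|^2\lesssim\frac{D+\delta}{\sqrt L}.$$

Now let $\chi$ increase smoothly from $0$ to $1$ on $[0,\frac12]$ and be constant on either side. By (5),

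$$\tfrac12\mathbb E[\varrho(R)\mathbf 1_{\ell>1/2}]\le\mathbb E[\ell\chi(\ell)\varrho(R)]=\mathbb E[\chi'(\ell)\varrho(R)]+\mathbb E[\chi(\ell)\varrho'(R)\langle \mathbf e,V\rangle]+O\Big(\delta+\frac D{\sqrt L}\Big).$$

The first term on the right is $O(\Delta)$, by (12) and $\mathbb E|u-U|\le2\varepsilon$. In the second term, $\chi(\ell)\varrho'(R)\ne0$ forces $u>\Phi(\ell)\ge\frac12$. Since $I$ decreases on $[\frac12,1]$, (1) then gives

$$\langle \mathbf e,V\rangle\le I(u)-I(\Phi(\ell))+C\eta\le C\eta .$$

So the second term is at most $C\,\mathbb E\eta\lesssim\Delta$.

Since $H\le\varrho(R)+\Delta+|u-U|$, we conclude that $\int_{1/2}^1m\lesssim\Delta+D/\sqrt L$. Replacing $(f,U,u,\mathbf e)$ by $(-f,1-U,1-u,-\mathbf e)$ gives the same bound on $[0,\frac12]$. For small $\delta$ the term $D/\sqrt L$ can be absorbed, and $D\lesssim\Delta$. ∎

#### Proof of Theorem 3.1(a) and (c)

We have $x-y=x'-y'$. So if $\theta$ ranks both pairs correctly, there is no reversal. The two pairs have the same law, which gives $\varepsilon\le2\,\mathrm{Dis}(f)$.

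For the upper bound, let $a$ be any unit vector and put $R_x=|U_x-\Phi(\ell_a(x))|$. If $f(x)\ne f(y)$ and $a$ misranks the pair, then

$$|U_x-U_y|\le R_x+R_y\le2\max(R_x,R_y).$$

Since $U_y$ is uniform and independent of $(U_x,R_x)$, we have $\Pr[|U_x-U_y|\le2R_x]\le4\,\mathbb ER_x$. The same holds with $x$ and $y$ exchanged. Thus

$$\mathrm{Dis}(f,a)\le\varepsilon+8\,\mathbb E|U-\Phi(\ell_a)|. \tag{14}$$

Taking $a=\mathbf e$ proves (a).

For (c), note that $\sigma\theta=\mathbb E[U\phi]$. By (3) and part (b), this vector is within $O(\Delta\sqrt L)$ of $\mathbb E[\Phi(\ell)\phi]$. The latter has coordinates $\mathbf e_i(\mathbb E\gamma(\ell)+O(\delta))$, and $\mathbb E\gamma(\ell)\gtrsim1$. So $a=\theta/\|\theta\|$ satisfies $\|a-\mathbf e\|\lesssim\Delta\sqrt L$. Now use $\mathbb E|\Phi(\ell_a)-\Phi(\ell)|\le\|a-\mathbf e\|$ in (14). ∎

### A.3 Proofs for Section 4

**Proof of Theorem 4.1(a).** Take $\ell=\langle\mathbf e,\phi\rangle$ from Theorem 3.1(b). Choose $K\ge1$ with $\gamma(K)=\sqrt\delta\,L$, so that $K\lesssim\sqrt L$.

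After clipping to $[-K,K]$, the variables $\Phi^{-1}(U)$ and $\ell$ differ by at most $\min\big(2K,\,|U-\Phi(\ell)|/\gamma(K)\big)$. Their mean squared difference is therefore $O(K\Delta/\gamma(K))$.

Clipping $\Phi^{-1}(U)$ has mean squared cost $\mathbb E(|Z|-K)_+^2\lesssim\gamma(K)$. Clipping $\ell$ has the same cost up to $O(K\delta)$, because $\mathbb E\ell^2=1$ and the function $t^2-(|t|-K)_+^2$ is $2K$-Lipschitz. By Jensen's inequality,

$$\mathbb E(G-\ell)^2\le\mathbb E(\Phi^{-1}(U)-\ell)^2\lesssim\sqrt\delta\,L .$$

Since $\ell$ is affine with variance $1$, the claim follows. ∎

**Proof of Theorem 4.1(b).** We may assume that $r$ and $\tau_*$ are small. Normalize $F=g\circ f$ to have mean $0$ and variance $1$. Let $a$ be the unit vector in the direction of $\mathbb E[F\phi]$. Then

$$\mathbb E(F-\ell_a)^2=2-2\sqrt{1-r}\le2r.$$

Clipping $F$ to $[-K,K]$ gives $F_K=-K+\int_{-K}^K\mathbf 1_{F>t}\,dt$. Each set $\{F>t\}$ is an upper level set of $f$, so $|\mathbb E[F_K\phi_i]|\le2K\tau$. Also $|F-F_K|\le|F-\ell_a|+(|\ell_a|-K)_+$. Hoeffding's inequality now gives

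$$\|a\|_\infty\lesssim\inf_{K>0}\big(K\tau+\sqrt r+e^{-\sigma^2K^2}\big)\lesssim\sqrt r+\tau_* .$$

If $a$ misranks $(x,y)$, then $|\ell_a(x)-\ell_a(y)|\le|(F-\ell_a)(x)-(F-\ell_a)(y)|$. By normal approximation and Markov's inequality, for every $t>0$,

$$\mathrm{Rev}(f)\le2\,\mathrm{Dis}(f,a)\lesssim t+\|a\|_\infty+r/t^2 .$$

Optimizing over $t$ proves the first bound.

Both $F$ and $\Phi^{-1}(U)$ are nondecreasing functions of $U$. Their $L^2$ distance therefore equals the Wasserstein-2 distance between their laws. By the triangle inequality through the law of $\ell_a$, this distance is at most $\sqrt{2r}+C\|a\|_\infty$. Hence

$$\mathbb E(G-\ell_a)^2\le\mathbb E(\Phi^{-1}(U)-\ell_a)^2\lesssim r+\tau_*^2,$$

which proves the second bound. ∎

**Proof of Lemma 4.2.** The order is strict, and each comparison depends only on $x-y$. So $\mathrm{Rev}(f)=\Pr[x=y]=(1-2\sigma^2)^N$.

Every upper level set of $f$ lies between $\{|x|>k\}$ and $\{|x|\ge k\}$ for some $k$. A coordinate can affect membership only if the other coordinates sum to $k-1$ or $k$. Hence $\tau\lesssim N^{-1/2}$.

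Given $\theta\in\mathbb R^N$, put $\theta_j'=\theta_j-\theta_{j+5}$ for $j\le5$. By the defining property of $\prec$, there are $a\prec a'$ with $\langle\theta',a-a'\rangle\ge0$. Consider the event

$$x=(a,\mathbf 1-a,z),\qquad y=(a',\mathbf 1-a',z'),\qquad|z|=|z'|,\qquad\langle\theta_{11:N},z-z'\rangle\ge0 .$$

On this event $f(x)<f(y)$ and $\langle\theta,x-y\rangle\ge0$, so $\theta$ misranks the pair. By the symmetry between $z$ and $z'$, the event has probability at least $\frac12\sigma^{20}\Pr[|z|=|z'|]\gtrsim N^{-1/2}$. ∎
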